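\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Alt}{Alt}

\title{A Short Proof of the Complexity of Changing the Pareto Front\\
in Multi-objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We consider the optimization problem that Track-and-Stop solves at each round
  when it learns the Pareto front of a Gaussian bandit: find the closest model
  with a different Pareto set. For $K$ arms in dimension $d$, of which $p$ are
  Pareto optimal, crepon, Garivier and Koolen solve it in time
  $O\big((K(p+d)+d^3p)\binom{p+d-1}{d-1}\big)$. We give a simpler,
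  self-contained proof of their theorem. Their tree search, negative-cycle
  detection, shortest-path updates and cell-counting argument are replaced by
  one identity and one recursion. The proof allows arbitrary ties between the
  means, and it removes the term $d^3p$ from the bound.
\end{abstract}

\section{INTRODUCTION}
In a multi-armed bandit with vector-valued rewards there is usually no best arm,
and a learner looks instead for the arms whose means are Pareto optimal
\cite{auer}. In the fixed confidence setting, the Track-and-Stop method
\cite{gk} and its game-based variants \cite{dkm} do so with asymptotically
optimal sample complexity. They need one problem-specific routine, which finds
the cheapest change of the means that changes the Pareto set. This problem is
not convex. The main theorem of crepon, Garivier and Koolen
\cite[Theorem~1]{cgk} states that, for Gaussian arms, it can nevertheless be
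solved in time
\begin{equation}\label{eq:old}
  O\left(\big(K(p+d)+d^3p\big)\binom{p+d-1}{d-1}\right),
\end{equation}
where $K$, $d$ and $p$ count the arms, the objectives and the Pareto optimal
arms.

The difficulty is that, to let a new arm onto the front, each of the $p$ optimal
arms must give way in one of $d$ coordinates. This makes $d^p$ choices. The
proof in \cite{cgk} attaches a polyhedral cell to each choice and lists the
non-empty cells by backtracking. It turns the emptiness of a cell into the
existence of a negative cycle in a graph, maintains all shortest paths of that
graph along the search, and counts the non-empty cells by decomposing
permutations into cycles (Section~3.2.1 and Appendices~B and~C there).

Our contribution is a proof that needs none of these steps. We group the choices
according to how many arms give way in each coordinate, and we keep from each
group one choice that minimizes a linear score. There are $\binom{p+d-1}{d-1}$
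groups by definition. Identity~\eqref{eq:key} shows that nothing is lost, and
recursion~\eqref{eq:rec} finds the choices to keep. No cell is ever computed or
tested. The remaining, elementary steps (splitting the domain, removing a point,
and reducing to one-dimensional convex problems) follow \cite{cgk}, and we prove
them again in full.

We end with the earlier work closest to our argument. The vector of counts that
defines our groups appears in \cite[Appendix~C]{cgk}, where it serves only to
bound the number of cells. The cells are those of a tropical hyperplane
arrangement \cite{ds}. Dochtermann, Joswig and Sanyal \cite[Section~2.2]{djs}
call this vector the coarse type, and they count the full-dimensional cells by
matching them with monomials of a product of tropical linear forms.
Identity~\eqref{eq:key} is the computation behind that matching, and
recursion~\eqref{eq:rec} expands the product one factor at a time. The same
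cancellation relates power diagrams to assignments with prescribed cluster sizes
\cite{aha}. The identity is thus classical; what we add is its use to bypass the
enumeration of cells in \cite{cgk}. Later work on bandits has taken other
routes: \cite{kjk} avoids the optimization by posterior sampling, and \cite{dsb}
optimizes a different expression, built on mixed policies and scalarized
rewards. Our proof relies on none of the cited results.

\subsection{Setting}
There are $K\ge2$ arms, and arm $k$ gives Gaussian rewards in $\R^d$ with mean
$\mu_k=(\mu_k^j)_{j\in[d]}$ and identity covariance. A model is identified with
its matrix of means $\mu\in\R^{K\times d}$. We write $[r]=\{1,\dots,r\}$ and
$u_+=\max\{u,0\}$, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. Running
times count arithmetic operations, comparisons and memory accesses at unit cost.

\subsection{Pareto optimality}
For $x,y\in\R^d$, write $x\preceq y$ if $x^j\le y^j$ for all $j$. In a model
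$\lambda$, arm $l$ \emph{dominates} arm $k$ if $\lambda_k\preceq\lambda_l$. The
\emph{Pareto set} $P(\lambda)$ consists of the arms that no other arm dominates.
For the input model $\mu$ we put
\[
  P=P(\mu),\qquad p=|P|,\qquad B=\binom{p+d-1}{d-1}.
\]
Note that $p\le K$, and that $d\le B$ as soon as $p\ge1$.

Section~\ref{sec:problem} states the optimization problem, and
Section~\ref{sec:main} proves the theorem. Two routine verifications are given
in the appendices.

\section{FROM THE SAMPLE COMPLEXITY TO THE TRANSPORTATION COST}
\label{sec:problem}
Let $w$ belong to the probability simplex $\triangle_K$. The alternatives to
$\mu$ and the cost of transporting $\mu$ to $\lambda$ are
\[
  \Alt(\mu)=\{\lambda\in\R^{K\times d}\mid P(\lambda)\ne P\},\qquad
  D_w(\mu,\lambda)=\sum_{k\in[K]}\frac{w_k}{2}\|\mu_k-\lambda_k\|^2 .
\]
The \emph{minimal transportation cost} is
\begin{equation}\label{eq:problem}
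  \inf_{\lambda\in\Alt(\mu)}D_w(\mu,\lambda).
\end{equation}
Its interest comes from the lower bound of \cite{gk}. A learner that errs with
probability at most $\delta$ on every model needs on average at least
$\kl(\delta,1-\delta)\,T^*(\mu)$ samples, where $\kl$ is the binary relative
entropy and $1/T^*(\mu)$ is the supremum of \eqref{eq:problem} over $w$. A
minimizer of \eqref{eq:problem} provides the supergradient with which the
learner updates $w$.

The set $\Alt(\mu)$ need not be closed. By a \emph{minimizer} we mean a point of
its closure at which the value \eqref{eq:problem} is reached. This is also what
the algorithm of \cite{cgk} returns.

\section{MINIMIZING THE TRANSPORTATION COST}\label{sec:main}
We prove the theorem of \cite{cgk} in the following slightly stronger form.

\begin{theorem}[Complexity of the minimal transportation cost]\label{thm:main}
  For every $\mu\in\R^{K\times d}$ and every $w\in\triangle_K$, the value of
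  \eqref{eq:problem} and a minimizer can be computed in time
  \[
    O\left(K(p+d)\binom{p+d-1}{d-1}\right),
  \]
  and in particular in time \eqref{eq:old}.
\end{theorem}

Appendix~\ref{app:input} finds $P$ within this time and disposes of some inputs
whose cost is trivially zero. After this step we may assume that $p\ge1$, that
all weights are positive, and, by renumbering the arms, that $P=[p]$.

The Pareto set changes when an optimal arm becomes dominated by another optimal
arm, or when some other arm escapes from below all the optimal ones. For
distinct $k,l\in P$ and for $i\notin P$, we therefore consider the closed sets
\[
  R_{k,l}=\{\lambda\mid\lambda_k\preceq\lambda_l\},\qquad
  A_i=\{\lambda\mid\forall k\in P\ \exists j\in[d]:\
        \lambda_k^j\le\lambda_i^j\}.
\]

\begin{lemma}[Splitting the domain]\label{lem:split}
  The closure of $\Alt(\mu)$ is the union of the sets $R_{k,l}$ and $A_i$.
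\end{lemma}

The proof is in Appendix~\ref{app:split}. Since $D_w(\mu,\cdot)$ is continuous,
it suffices to minimize it over each of these sets.

\subsection{Removing a point from the Pareto set}
\begin{lemma}[Cost of removing a point]\label{lem:remove}
  The minimum of $D_w(\mu,\cdot)$ over $R_{k,l}$ is
  \[
    \frac12\,\frac{w_kw_l}{w_k+w_l}\sum_{j\in[d]}(\mu_k^j-\mu_l^j)_+^2 .
  \]
  It is reached by replacing both $\mu_k^j$ and $\mu_l^j$ with
  $(w_k\mu_k^j+w_l\mu_l^j)/(w_k+w_l)$ whenever $\mu_k^j>\mu_l^j$.
\end{lemma}

\begin{proof}
  Let $\lambda\in R_{k,l}$, fix $j$, and put $u=\mu_k^j-\lambda_k^j$ and
  $v=\lambda_l^j-\mu_l^j$. Then $\mu_k^j-\mu_l^j\le u+v$, so by Cauchy--Schwarz
  \[
    (\mu_k^j-\mu_l^j)_+^2\le(u+v)^2
    \le\Big(\frac1{w_k}+\frac1{w_l}\Big)(w_ku^2+w_lv^2).
  \]
  Summing over $j$ gives the lower bound. The stated model lies in $R_{k,l}$ and
  has exactly this cost.
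\end{proof}

\subsection{Adding a point to the Pareto set}
\begin{lemma}[Cost of adding a point]\label{lem:add}
  If $p<K$, the minimum of $D_w(\mu,\cdot)$ over $\bigcup_{i\notin P}A_i$ and a
  model that reaches it can be computed in time $O(K(p+d)B)$.
\end{lemma}

Take an arm $i\notin P$, a target $x\in\R^d$, and a map $\varphi:[p]\to[d]$
giving the coordinate in which each optimal arm gives way. Move arm $i$ to $x$
and, for each $k\in[p]$, lower $\mu_k^{\varphi(k)}$ to $x^{\varphi(k)}$ if it is
larger. The resulting model $\lambda(i,\varphi,x)$ lies in $A_i$ and has cost
\[
  g_{i,\varphi}(x)=\frac{w_i}{2}\|\mu_i-x\|^2
  +\sum_{k\in[p]}\frac{w_k}{2}\big(\mu_k^{\varphi(k)}-x^{\varphi(k)}\big)_+^2 .
\]
Call $\varphi$ \emph{greedy at $x$} if, for every $k$, the coordinate
$j=\varphi(k)$ minimizes $\mu_k^j-x^j$.

Conversely, let $\lambda\in A_i$, and let $\varphi$ be greedy at $x=\lambda_i$.
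Each $k\in[p]$ has a coordinate $j$ with $\lambda_k^j\le x^j$, whence
\[
  \|\mu_k-\lambda_k\|\ge(\mu_k^j-x^j)_+
  \ge\big(\mu_k^{\varphi(k)}-x^{\varphi(k)}\big)_+ .
\]
Thus $D_w(\mu,\lambda)\ge g_{i,\varphi}(x)$. It follows that
\begin{equation}\label{eq:reduction}
  \inf_{\lambda\in A_i}D_w(\mu,\lambda)
  =\min_{\varphi\in\Phi}\ \inf_{x\in\R^d}g_{i,\varphi}(x)
\end{equation}
for any family of maps $\Phi$ that contains, for each $x\in\R^d$, a map greedy
at $x$. We now build such a family with $B$ members, and then minimize each
$g_{i,\varphi}$.

\subsubsection{Constructing the maps}
The \emph{type} of a map $\varphi:[r]\to[d]$ is the vector
$n=(|\varphi^{-1}(j)|)_{j\in[d]}$, and its \emph{score} is
$s(\varphi)=\sum_{k\in[r]}\mu_k^{\varphi(k)}$. The possible types form the set
\[
  N_r=\{n\in\Z_{\ge0}^d\mid n_1+\dots+n_d=r\},\qquad
  |N_r|=\binom{r+d-1}{d-1}.
\]
For each $n\in N_p$, let $\varphi_n$ be any map of least score among the maps of
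type $n$. The family $\Phi=\{\varphi_n\mid n\in N_p\}$ has $B$ members.

\begin{lemma}[One map per type suffices]\label{lem:key}
  For every $x\in\R^d$, some $\varphi_n$ is greedy at $x$.
\end{lemma}

\begin{proof}
  A map $\varphi:[p]\to[d]$ of type $n$ satisfies
  \begin{equation}\label{eq:key}
    \sum_{k\in[p]}\big(\mu_k^{\varphi(k)}-x^{\varphi(k)}\big)
    =s(\varphi)-\langle n,x\rangle .
  \end{equation}
  The left-hand side is minimized term by term, so its minimizers are exactly
  the maps greedy at $x$. Take one, and let $n$ be its type. Replacing it with
  $\varphi_n$ does not increase the right-hand side, so $\varphi_n$ is a
  minimizer too.
\end{proof}

\begin{lemma}[Computing the maps]\label{lem:rec}
  Such a family $\Phi$ can be computed in time $O((p+d)B)$.
\end{lemma}

\begin{proof}
  Let $F(n)$ be the least score of a map of type $n$, so that $F(0)=0$.
  Distinguishing the maps on $[r]$ by their last value $j=\varphi(r)$ gives
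  \begin{equation}\label{eq:rec}
    F(n)=\min_{j:\,n_j>0}\big(F(n-e_j)+\mu_r^j\big)
    \qquad(n\in N_r,\ 1\le r\le p).
  \end{equation}
  Fill in this table for $r=1,\dots,p$, going through each $N_r$ in
  lexicographic order.\footnote{Start at $re_d$ and stop at $re_1$. To get the
  next vector, empty the last non-zero entry, adding one of its units to the
  preceding entry and the others to entry $d$. This takes time $O(d)$.} The map
  $n\mapsto n-e_j$ is an increasing bijection from $\{n\in N_r\mid n_j>0\}$ to
  $N_{r-1}$. Hence one cursor for each $j$, advancing through $N_{r-1}$ by one
  place at each use, supplies $F(n-e_j)$ in constant time. An entry therefore
  costs $O(d)$, and the number of entries is
  \[
    \sum_{r=0}^p|N_r|=\binom{p+d}{d}=\frac{p+d}{d}\,B .
  \]
  With each entry, store a minimizing $j$ and a link to the entry $n-e_j$.
  Following the links from $n\in N_p$ gives $\varphi_n(p),\dots,\varphi_n(1)$ in
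  time $O(p)$.
\end{proof}

\begin{example}
  Take $\mu_1=(1,2)$ and $\mu_2=(2,1)$, as in \cite{cgk}. The types $(2,0)$ and
  $(0,2)$ have one map each. The type $(1,1)$ has two: the identity, of score
  $2$, and the transposition, of score $4$. We drop the transposition, which is
  the map that \cite{cgk} rejects through an infeasible linear system.

  Ties need no special care. If $\mu_k=(k,k,-k)$ for $k\in[p]$, then all $2^p$
  maps with values in $\{1,2\}$ are greedy at $(0,0,-2p)$, and $2^p>B$ for
  $p\ge4$. The cell of a map in \cite{cgk} is the set of points at which it is
  greedy, so bounding the number of non-empty cells by $B$ requires general
  position or a tie-breaking rule. Lemma~\ref{lem:key} requires neither.
\end{example}

\subsubsection{Finding the optimum for a map}
Fix $\varphi\in\Phi$ and $i\notin P$. We have
$g_{i,\varphi}(x)=\sum_{j\in[d]}h_j(x^j)$, where
\[
  h_j(t)=\frac{w_i}{2}(\mu_i^j-t)^2
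  +\sum_{k\in\varphi^{-1}(j)}\frac{w_k}{2}(\mu_k^j-t)_+^2
\]
is convex and differentiable. List $\varphi^{-1}(j)$ as $k_1,\dots,k_m$ with
$\mu_{k_1}^j\ge\dots\ge\mu_{k_m}^j$, and put $k_0=i$. Among the terms
$w_{k_a}(t-\mu_{k_a}^j)$ with $a\ge1$, only the negative ones contribute to
$h_j'(t)$, and they come first in the list. Therefore
\[
  h_j'(t)=\min_{0\le q\le m}\ \sum_{a=0}^q w_{k_a}(t-\mu_{k_a}^j).
\]
A minimum of increasing affine functions vanishes at the largest of their roots.
So $h_j$ is minimized at
\begin{equation}\label{eq:mean}
  x^j=\max_{0\le q\le m}\
  \frac{\sum_{a=0}^q w_{k_a}\mu_{k_a}^j}{\sum_{a=0}^q w_{k_a}} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
  Compute $\Phi$ by Lemma~\ref{lem:rec}. By Lemma~\ref{lem:key}, it satisfies
  \eqref{eq:reduction} for every $i\notin P$. For each $\varphi\in\Phi$, form
  and sort the $d$ lists $\varphi^{-1}(j)$, which do not depend on $i$. Their
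  lengths sum to $p$, so insertion sort does this in time $O(d+p^2)$. Then, for
  each $i\notin P$, running sums give the point $x$ of \eqref{eq:mean} and the
  value $g_{i,\varphi}(x)$ in time $O(p+d)$. As $p\le K$, each of the $B$ maps
  costs $O(K(p+d))$. Keep the best triple $(i,\varphi,x)$, and at the end write
  down $\lambda(i,\varphi,x)$ in time $O(Kd)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Evaluating the formula of Lemma~\ref{lem:remove} for all pairs $(k,l)$ takes
  time $O(p^2d)$, and $p^2d\le KpB$. Lemma~\ref{lem:add} handles the sets $A_i$,
  if there are any. By Lemma~\ref{lem:split}, the least value found is
  \eqref{eq:problem}. The corresponding model, written down in time $O(Kd)$, is
  a minimizer.
\end{proof}

\section{CONCLUSION}
The closest model with a different Pareto set can be found by keeping one map of
least score for each type and computing weighted means. This proves the theorem
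of \cite{cgk} for all inputs, without graphs or feasibility tests, and without
the term $d^3p$.

The theorem concerns time only. Our table has $\binom{p+d}{d}$ entries, whereas
the depth-first search of \cite{cgk} needs only memory polynomial in $K$ and
$d$. We have not compared the two methods experimentally. The reduction
\eqref{eq:reduction} uses the independence of the objectives, and we do not
address correlated ones.

\appendix

\section{Proof of Lemma~\ref{lem:split}: Splitting the domain}\label{app:split}
\begin{proof}
  Let $U$ be the union of the sets $R_{k,l}$ and $A_i$, and take
  $\lambda\notin U$. In $\lambda$, every arm outside $P$ is strictly below some
  arm of $P$ in all coordinates, so it is not Pareto optimal. An arm $k\in P$ is
  not dominated by another arm of $P$. Nor is it dominated by an arm outside
  $P$, for it would then be strictly below an arm of $P$. Hence $P(\lambda)=P$.
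  The closed set $U$ thus contains $\Alt(\mu)$, and so also its closure.

  Conversely, $R_{k,l}\subseteq\Alt(\mu)$, because $k$ is dominated in every
  model of $R_{k,l}$. Let $\lambda\in A_i$. Among the arms $m\notin P$ with
  $\lambda_i\preceq\lambda_m$, which include $i$, choose one with the largest
  sum of coordinates, and add $\varepsilon>0$ to each of its coordinates. By
  this choice, no other arm outside $P$ dominates the raised arm. No $k\in P$
  does either, since $\lambda_k^j\le\lambda_i^j<\lambda_m^j+\varepsilon$ for
  some $j$. So $m$ is Pareto optimal in the perturbed model, which therefore
  lies in $\Alt(\mu)$. Letting $\varepsilon\to0$ shows that $\lambda$ is in the
  closure of $\Alt(\mu)$.
\end{proof}

\section{Finding the Pareto set and handling trivial inputs}\label{app:input}
While arms remain, pick a remaining arm $k$ whose mean has the largest sum of
coordinates. No discarded arm dominates $k$, since $k$ would have been discarded
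with it. So only an arm with the same mean can dominate $k$.
\begin{itemize}
  \item If another arm has the same mean, then $k\notin P$, but raising all the
    coordinates of $\mu_k$ by any $\varepsilon>0$ makes $k$ Pareto optimal. We
    stop and return the value $0$ with the minimizer $\mu$.
  \item Otherwise $k\in P$. We record $k$ and discard it, together with all the
    arms it dominates.
\end{itemize}
There are at most $p+1$ rounds, each of cost $O(Kd)$, and
$Kd(p+1)\le K(p+d)B$. Unless we have stopped, the recorded arms form $P$, and
$p\ge1$.

Finally, suppose that $w_k=0$ for some $k$. If $k\in P$, move it strictly below
another arm. If $k\notin P$, move it strictly above all the other arms. In both
cases we obtain, in time $O(Kd)$, a model of $\Alt(\mu)$ with cost $0$, which is
a minimizer.

\end{document}
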